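\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\UQ}{({\rm UQ}_+)}
\newcommand{\SO}{({\rm SOCP})}

\begin{document}
\title{Sharp Approximation Bounds for Uniform Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex-constrained uniform quadratic optimization with $n$ variables and $p$ constraints, Wang and Xia rounded the second-order cone programming (SOCP) relaxation with ratio $(1-\gamma)^2/(\sqrt2+\gamma)^2$, where $\gamma<1$ measures how far the origin is from the centers of the constraints. We replace this ratio by an explicit function of $\gamma$ and of the smallest radius of $p$ equal caps covering the unit sphere of $\R^n$. The new ratio is at least $(1-\gamma)/(1+\gamma)$. It is the exact worst case for all $n$ and $p$ when $\gamma\le 1/2$, and it is asymptotically exact for every $\gamma$. For fixed $\gamma$ and $p\ge 2n$, a deterministic polynomial-time rounding has relative error $O(\sqrt{\ln(p/n)/n})$, and improving this order is NP-hard. As an application, we find the exact worst-case ratio, for all $n$, $p$ and $\gamma$, of Beck's relaxation for the Chebyshev center of an intersection of balls.
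\end{abstract}

\section{Introduction}
We consider the convex-constrained case of uniform quadratic optimization:
\begin{eqnarray*}
\UQ~~&\max_{x\in\R^n}& f_0(x)=x^TQx+2b_0^Tx\\
&{\rm s.~t.}& x^TQx+2b_i^Tx\le c_i,~i=1,\ldots,p,
\end{eqnarray*}
where $Q$ is positive definite and $c_i>0$, so that the origin is an interior feasible point. Its position is described by a number $\gamma\in(0,1)$ such that
\begin{equation}\label{gam}
\max_{i=1,\ldots,p}\frac{\|Q^{-1/2}b_i\|}{\sqrt{c_i+\|Q^{-1/2}b_i\|^2}}\le\gamma .
\end{equation}
The problem arose in Beck's work \cite{Be07} on the Chebyshev center of an intersection of balls $\Omega=\{x\in\R^n:\|x-a_i\|\le r_i,~i=1,\ldots,p\}$, as the inner problem of
\[
{\rm (CC)}~~\min_z\max_{x\in\Omega}\|x-z\|^2 .
\]
Both problems are NP-hard \cite{XYW}.

The standard semidefinite relaxation of $\UQ$ has the same value \cite{WX15} as
\begin{eqnarray*}
\SO~~&\max_{x,t}& t+2b_0^Tx\\
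&{\rm s.~t.}& t+2b_i^Tx\le c_i,~i=1,\ldots,p,\qquad x^TQx\le t .
\end{eqnarray*}
It is exact when $p\le n$ \cite{Be07,Be09}. For larger $p$, the bounds of Tseng \cite{Ts} and Hsia et al.\ \cite{HWX} for general ellipsoids apply, but they deteriorate as the problem grows. Wang and Xia \cite[Theorem 5]{WX15} removed this dependence by finding, in polynomial time, a feasible $x$ with
\begin{equation}\label{old}
f_0(x)\ge\left(\frac{1-\gamma}{\sqrt2+\gamma}\right)^2 v\SO,
\end{equation}
where $v(\cdot)$ is the optimal value. They deduced the same ratio for Beck's relaxation of (CC). Later, Xia, Yang and Wang \cite{XYW} obtained this ratio from a linear programming relaxation, and solved both problems in polynomial time when $n$ or $p-n$ is fixed. We know of no improvement of (\ref{old}). Thus the available guarantee drops from $1$ to less than $1/2$ when $p$ passes from $n$ to $n+1$.

In this paper, we show that the quality of $\SO$ is governed by the constant
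\begin{equation}\label{sig}
\sigma_{n,p}=\max_{\|q_1\|,\ldots,\|q_p\|\le1}~\min_{\|u\|=1}~\max_{i=1,\ldots,p}q_i^Tu\in[0,1],
\end{equation}
where all vectors are in $\R^n$. It vanishes for $p\le n$. For $p>n$, it is the cosine of the least angular radius of $p$ equal caps covering the unit sphere. Classical values in this range are $\sigma_{1,p}=1$, $\sigma_{2,p}=\cos(\pi/p)$ and $\sigma_{n,n+1}=1/n$. For $\sigma\in[0,1]$, put $D=1-\gamma^2+\gamma^2\sigma^2$ and
\begin{equation}\label{rho}
\rho_0(\gamma,\sigma)=\frac{\sqrt D-\gamma\sigma}{\sqrt D+\gamma\sigma},\qquad
\rho(\gamma,\sigma)=
\begin{cases}
\rho_0(\gamma,\sigma), & \gamma\le\frac1{\sqrt{2+2\sigma}},\\[1ex]
1-\dfrac{\sigma}{(1+\sigma)(1-\gamma^2)}, & \frac1{\sqrt{2+2\sigma}}\le\gamma\le\frac1{1+\sigma},\\[2.5ex]
\dfrac{(1-\gamma)D}{(1-\gamma)D+2\gamma\sigma^2}, & \gamma\ge\frac1{1+\sigma}.
\end{cases}
\end{equation}
Our results fall into four parts.

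\textbf{(i)} We prove (see Section 3) that
\[
\frac{v\UQ}{v\SO}\ge\rho(\gamma,\sigma_{n,p})\ge\max\left\{\frac{1-\gamma}{1+\gamma},~1-\frac{\sigma_{n,p}}{1-\gamma^2}\right\}.
\]
A deterministic polynomial-time algorithm achieves these bounds with $\sigma_{n,p}$ replaced by
\[
\widehat\sigma_{n,p}=0~~(p\le n),\qquad
\widehat\sigma_{n,p}=\min\left\{1,\sqrt{\frac{12(3+\ln(p/n))}{n}}\right\}~~(p>n).
\]
The ratio $(1-\gamma)/(1+\gamma)$ already exceeds that of (\ref{old}) by the factor $(\sqrt2+\gamma)^2/(1-\gamma^2)$, which is larger than $2$ and unbounded as $\gamma\to1$. For $\gamma=1/2$, the ratio in (\ref{old}) is about $0.068$. Ours is at least $1/3$, and it tends to $1$ when $(\ln p)/n\to0$.

\textbf{(ii)} We show that the bound is sharp (see Section 4.1). It is the exact worst case for all $n$ and $p$ in the first branch of (\ref{rho}), which contains every $\gamma\le1/2$. All three branches are attained in the limit $n\to\infty$.

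\textbf{(iii)} We show that, for fixed $\gamma$, no polynomial-time algorithm has a relative error of smaller order than $\sqrt{\ln(p/n)/n}$, unless P$=$NP (see Section 4.2). This holds for every polynomial growth of $p$ above a fixed multiple of $n$.

\textbf{(iv)} We prove that the worst-case ratio of Beck's relaxation of (CC) is exactly $\rho_0(\gamma,\sigma_{n,p})$ for all $n$, $p$ and $\gamma$ (see Section 5).

Some of our tools come from earlier work. The polyhedra obtained by subtracting the objective from the constraints appear in \cite{XYW,Co}. Directions with small inner products with all the data were used for the maximin dispersion problem in \cite{HLTW,WX16}, where they give the ratio $(1-O(\sqrt{\ln p/n}))/2$. Lemma \ref{dir} adapts the multiplicative weights method of Levy, Ramadas and Rothvoss \cite{LRR}. Making nested quadrics concentric by a projective map, as in Lemma \ref{far}, is a classical device; see \cite{GST}.

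Throughout, $\|\cdot\|$ is the Euclidean norm and $B(z,r)$ is the closed ball with center $z$ and radius $r\ge0$. We write
\[
\kappa=\frac{\gamma^2}{1-\gamma^2},\qquad \bar\mu=\frac{\gamma}{1+\gamma}<\frac12,\qquad\text{so that}\quad \bar\mu^2=\kappa(1-2\bar\mu).
\]
As in \cite{WX15}, our algorithms work in exact real arithmetic from a solution of $\SO$. They use polynomially many operations, including square roots and exponentials. The hardness result is in the Turing model.

\section{Spherical Coverings and Polyhedra Containing a Ball}
In this section, we show that a polyhedron with few facets which contains a ball also contains a distant point. We first give a constructive version of (\ref{sig}).

\begin{lem}\label{dir}
For any $q_1,\ldots,q_p\in\R^n$ and $\sigma\ge\sigma_{n,p}$, there is a unit vector $u$ with $q_i^Tu\le\sigma\|q_i\|$ for all $i$. Moreover, $\sigma_{n,p}\le\widehat\sigma_{n,p}$, and for $\sigma=\widehat\sigma_{n,p}$ such a vector can be found in deterministic polynomial time.
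\end{lem}
\begin{proof}
We normalize the nonzero $q_i$. The first statement is then the definition (\ref{sig}), and it remains to construct $u$ for $\sigma=\widehat\sigma_{n,p}$. If $p\le n$, take $u$ orthogonal to $q_1,\ldots,q_{p-1}$ and choose its sign. If $p>n=1$, any unit vector will do.

Let $p>n\ge2$, $m=\lfloor n/2\rfloor$ and $\ell=\lceil1+\ln(2p/n)\rceil$. Starting from $y=0$, we repeat the following step $m\ell$ times. Put $\omega_i=\exp(q_i^Ty)$ and $\Psi=\sum_i\omega_i$. Take $m$ orthonormal vectors that are orthogonal to $y$ and to the $\lceil n/2\rceil-1$ vectors $q_i$ of largest weight $\omega_i$. By Bessel's inequality, one of them, say $d$, satisfies $\sum_i\omega_i(q_i^Td)^2\le\Psi/m$. Choose its sign so that $\sum_i\omega_iq_i^Td\le0$, and replace $y$ by $y+d$.

Since $e^s\le1+s+s^2$ for $|s|\le1$, a step multiplies $\Psi$ by at most $1+1/m$. Hence $\Psi\le pe^\ell$ at all times. A weight that changes in a step is at most $\Psi/\lceil n/2\rceil$ before that step, and grows by a factor of at most $e$. Considering the last change of each weight, if there is one, we obtain at the end
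\[
q_i^Ty\le\ln(2p/n)+\ell+1\le2\ell,~i=1,\ldots,p,\qquad\|y\|^2=m\ell .
\]
So $u=y/\|y\|$ satisfies $q_i^Tu\le\min\{1,2\sqrt{\ell/m}\}\le\widehat\sigma_{n,p}$, because $m\ge n/3$ and $\ell\le3+\ln(p/n)$.
\end{proof}

In the next lemma, the distance may be measured from any point, with no loss in the constant.

\begin{lem}\label{far}
Let $\sigma\in[\sigma_{n,p},1]$ and $R>0$. Suppose $P=\{y\in\R^n:h_i^Ty\le\eta_i,~i=1,\ldots,p\}$ contains a given ball $B(z,\sigma R)$. Then for every $y_0\in\R^n$ there is a $y\in P$ with $\|y-y_0\|\ge R$. For $\sigma=\widehat\sigma_{n,p}$, it can be found in deterministic polynomial time.
\end{lem}
\begin{proof}
We may assume $y_0=0$ and $R=1$. If $\|z\|+\sigma\ge1$, take a point of largest norm in $B(z,\sigma)$. Otherwise, $\tau=1-\sigma^2$ is positive and $a=z/\tau$ satisfies $\|a\|<1$. Define
\[
s=1-\|a\|^2,\qquad T=(sI+aa^T)^{1/2},\qquad\Phi(u)=\frac{a+Tu}{1+a^Tu}\quad(\|u\|\le1).
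\]
Since $Ta=a$, we have
\begin{equation}\label{proj}
1-\|\Phi(u)\|^2=\frac{s(1-\|u\|^2)}{(1+a^Tu)^2},\qquad1-a^T\Phi(u)=\frac{s}{1+a^Tu}.
\end{equation}
Let $\|u\|\le\sigma$ and $y=\Phi(u)$. By (\ref{proj}),
\[
1-\|y\|^2\ge\frac\tau s(1-a^Ty)^2\ge\tau\left(2(1-a^Ty)-s\right)=\tau-2z^Ty+\tau\|a\|^2\ge\tau-2z^Ty+\|z\|^2 .
\]
That is, $\|y-z\|\le\sigma$, and so $y\in P$.

Now put $q_i=Th_i-\eta_ia$. The inequality $h_i^T\Phi(u)\le\eta_i$ is equivalent to $q_i^Tu\le\eta_i-h_i^Ta$. As it holds whenever $\|u\|\le\sigma$, we have $\sigma\|q_i\|\le\eta_i-h_i^Ta$. Therefore the unit vector $u$ of Lemma \ref{dir} satisfies $\Phi(u)\in P$, and $\|\Phi(u)\|=1$ by (\ref{proj}).
\end{proof}

\section{A New Approximation Bound for (UQ$_+$)}
We begin with the one-dimensional problem from which the three branches of (\ref{rho}) arise. For $\sigma\in(0,1]$ and $\mu\in(0,\bar\mu]$, define
\[
\phi(\mu)=\frac{2\kappa(1+\kappa)\sigma^2\mu}{\mu^2+\kappa^2\sigma^2(1-2\mu)},\qquad\psi(\mu)=\frac{2\mu}{1-2\mu}.
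\]
Let $\mu_0\in(0,\bar\mu]$ be the positive root of $\mu^2=\kappa\sigma^2(1-2\mu)$, and let $\hat\mu$ be the point of $[\mu_0,\bar\mu]$ nearest to $\kappa\sigma$. Since $1+\kappa\sigma^2=D/(1-\gamma^2)$, we have
\begin{equation}\label{r0}
1-2\mu_0=\left(\sqrt{1+\kappa\sigma^2}-\sigma\sqrt\kappa\right)^2=\rho_0(\gamma,\sigma).
\end{equation}

\begin{lem}\label{scal}
For $\sigma\in(0,1]$,
\[
\max_{0<\mu\le\bar\mu}\min\{\phi(\mu),\psi(\mu)\}=\phi(\hat\mu)=\frac1{\rho(\gamma,\sigma)}-1 .
\]
For $\sigma\in[0,1]$,
\begin{equation}\label{simple}
1\ge\rho_0(\gamma,\sigma)\ge\rho(\gamma,\sigma)\ge\max\left\{\frac{1-\gamma}{1+\gamma},~1-\frac{\sigma}{1-\gamma^2}\right\}.
\end{equation}
\end{lem}
\begin{proof}
We have $\phi(\mu)\le\psi(\mu)$ exactly when $\mu\ge\mu_0$, with equality at $\mu_0$. As $\psi$ increases, the required maximum is that of $\phi$ on $[\mu_0,\bar\mu]$. The function
\begin{equation}\label{cvx}
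\frac{2\kappa(1+\kappa)\sigma^2}{\phi(\mu)}=\mu+\frac{\kappa^2\sigma^2}{\mu}-2\kappa^2\sigma^2
\end{equation}
is convex, and its minimum over $\mu>0$ is $2\kappa\sigma(1-\kappa\sigma)$, at $\mu=\kappa\sigma$. Hence the maximum is $\phi(\hat\mu)$. There are three cases.
\begin{itemize}
\item[(a)] $\kappa\sigma\le\mu_0$, that is, $\gamma^2\le1/(2+2\sigma)$. Then $1/(1+\phi(\hat\mu))=1-2\mu_0$.
\item[(b)] $\mu_0\le\kappa\sigma\le\bar\mu$. Then $1/(1+\phi(\hat\mu))=(1-\kappa\sigma)/(1+\sigma)$.
\item[(c)] $\kappa\sigma\ge\bar\mu$, that is, $\gamma\ge1/(1+\sigma)$. Then $\phi(\hat\mu)=2\gamma\sigma^2/((1-\gamma)D)$.
\end{itemize}
These are the branches of (\ref{rho}).

For $\sigma=0$, we have $\rho=\rho_0=1$. For $\sigma>0$, the inequalities $\psi(\mu_0)\le\phi(\hat\mu)\le\psi(\bar\mu)$ give $\rho_0\ge\rho\ge(1-\gamma)/(1+\gamma)$. If $\kappa\sigma<1$, the minimum of (\ref{cvx}) gives $\rho\ge(1-\kappa\sigma)/(1+\sigma)\ge1-\sigma/(1-\gamma^2)$. If $\kappa\sigma\ge1$, the last expression is negative.
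\end{proof}

We can now state our main result.

\begin{thm}\label{main}
Suppose (\ref{gam}) holds. Let $\sigma\in[\sigma_{n,p},1]$ and $\beta=b_0^TQ^{-1}b_0$. Then $\UQ$ has a feasible solution $x$ satisfying both
\begin{align}
f_0(x)&\ge\rho(\gamma,\sigma)\cdot v\SO,\label{m1}\\
f_0(x)+\beta&\ge\rho_0(\gamma,\sigma)\cdot\left(v\SO+\beta\right).\label{m2}
\end{align}
For $\sigma=\widehat\sigma_{n,p}$, such a solution can be found in deterministic polynomial time.
\end{thm}
\begin{proof}
After the change of variables $x\mapsto Q^{1/2}x$, we have $Q=I$ and $f_0(x)+\beta=\|x+b_0\|^2$, and (\ref{gam}) reads $c_i\ge\|b_i\|^2/\kappa$. The feasible region of $\SO$ is compact and contains $(0,\min_ic_i)$. Let $(x^*,t^*)$ be an optimal solution, with value $v^*>0$. Define
\[
h_i=b_i-b_0,\qquad P(w)=\{y:~2h_i^Ty\le c_i-w,~i=1,\ldots,p\}.
\]

We first observe that, for $w\le v^*$, any point
\begin{equation}\label{goal}
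y\in P(w)\quad\text{with}\quad f_0(y)\ge w
\end{equation}
yields a feasible $x$ with $f_0(x)\ge w$. Indeed, $x^*$ is feasible for $\UQ$ and belongs to $P(w)$. If $f_0(x^*)\ge w$, take $x=x^*$. Otherwise, a quadratic equation gives a point $x$ on the segment $[x^*,y]\subseteq P(w)$ with $f_0(x)=w$. It satisfies $\|x\|^2+2b_i^Tx=w+2h_i^Tx\le c_i$.

Next, put
\[
E=v^*-\beta/\kappa,\qquad g=x^*-b_0/\kappa .
\]
We combine $c_i\ge v^*+2h_i^Tx^*$ and $c_i\ge\|h_i+b_0\|^2/\kappa$ with weights $1-\nu$ and $\nu$ to get
\begin{equation}\label{comb}
c_i\ge v^*-\nu E+2h_i^T(x^*-\nu g)+\frac\nu\kappa\|h_i\|^2,\qquad\nu\in[0,1].
\end{equation}
If $E\le0$, the choice $\nu=1$ shows that $b_0/\kappa\in P(v^*)$. As $f_0(b_0/\kappa)\ge2\beta/\kappa\ge v^*$, we have (\ref{goal}) with $w=v^*$, and the theorem follows. From now on, $E>0$.

For $\mu\in[0,\bar\mu]$, let $w=v^*-2\mu E$ and $R=\sqrt{w+\beta}$. Since $v^*\ge E$, we have $w\ge(1-2\mu)E>0$. We fix $\mu$ as the largest number in $[0,\bar\mu]$ satisfying the quadratic inequality
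\begin{equation}\label{mu}
\mu^2E\le\kappa\sigma^2R^2 .
\end{equation}
For $\nu\in[0,2\mu]$, (\ref{comb}) and the arithmetic-geometric mean inequality give
\[
c_i-w-2h_i^T(x^*-\nu g)\ge(2\mu-\nu)E+\frac\nu\kappa\|h_i\|^2\ge2\|h_i\|\sqrt{\nu(2\mu-\nu)E/\kappa}.
\]
Consequently,
\begin{equation}\label{balls}
B\left(x^*-\nu g,~\sqrt{\nu(2\mu-\nu)E/\kappa}\right)\subseteq P(w),\qquad\nu\in[0,2\mu].
\end{equation}
Let $z=x^*-\mu g$. We now find a $y\in P(w)$ with $\|y+b_0\|\ge R$, which is (\ref{goal}).
\begin{itemize}
\item[(i)] Suppose $\mu<\bar\mu$. Then (\ref{mu}) is an equality, so (\ref{balls}) with $\nu=\mu$ says that $B(z,\sigma R)\subseteq P(w)$. Lemma \ref{far} with $y_0=-b_0$ provides $y$.

\item[(ii)] Suppose $\mu=\bar\mu$. Write $g=\|g\|\xi$ with $\|\xi\|=1$, and let $L=\sqrt{\|g\|^2+E/\kappa}$. For $\nu=\mu(1\mp\|g\|/L)$, the ball in (\ref{balls}) has center $z\pm(\mu\|g\|^2/L)\xi$ and radius $\mu E/(\kappa L)$. Hence both points $y_\pm=z\pm\mu L\xi$ are in $P(w)$. Put
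\[
d=z+b_0=(1-\mu)g+b_0/\gamma^2 .
\]
Since $\gamma(1-\bar\mu)=\bar\mu$, we have $b_0/\gamma=\gamma d-\mu g$. Using also $1-2\bar\mu=\bar\mu^2/\kappa$, we obtain
\begin{align*}
R^2&=(1-2\mu)E+\beta/\gamma^2=\mu^2E/\kappa+\|\gamma d-\mu g\|^2\\
&=\mu^2L^2+\gamma^2\|d\|^2-2\gamma\mu g^Td\\
&\le\mu^2L^2+\|d\|^2+2\mu L|\xi^Td|=\max_\pm\|y_\pm+b_0\|^2 .
\end{align*}
So one of $y_+$ and $y_-$ serves as $y$.
\end{itemize}
In both cases we have a feasible $x$ with $f_0(x)\ge w$, and the construction takes polynomial time if $\sigma=\widehat\sigma_{n,p}$.

It remains to estimate $w$. If $\mu=0$, then $w=v^*$. Let $\mu>0$, so that $\sigma>0$ by (\ref{mu}). From $\beta=\kappa(v^*-E)$ and $v^*=w+2\mu E$, we get
\begin{equation}\label{Rw}
R^2=(1+\kappa)w-\kappa(1-2\mu)E .
\end{equation}
Substituting this into (\ref{mu}) gives $2\mu E/w\le\phi(\mu)$, while $w\ge(1-2\mu)E$ gives $2\mu E/w\le\psi(\mu)$. By Lemma \ref{scal},
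\[
v^*/w=1+2\mu E/w\le1/\rho(\gamma,\sigma),
\]
which proves (\ref{m1}). Finally, let $V=v^*+\beta\ge E$. By (\ref{mu}),
\[
V-R^2=2\mu E\le2\sigma R\sqrt{\kappa E}\le2\sigma R\sqrt{\kappa V}.
\]
Solving for $R/\sqrt V$ gives $R/\sqrt V\ge\sqrt{1+\kappa\sigma^2}-\sigma\sqrt\kappa$. In view of (\ref{r0}), this proves (\ref{m2}).
\end{proof}

\begin{remark}
The proof uses only the feasibility of $(x^*,t^*)$ and $v^*>0$. It therefore applies to an approximate solution of $\SO$, with its value in place of $v\SO$. For $p\le n$, Theorem \ref{main} gives back the exactness result of \cite{Be09} for $\UQ$.
\end{remark}

For fixed $\gamma$, the relaxation can lose a constant factor only in dimension $O(\ln p)$, where enumeration is affordable.

\begin{cor}
For fixed $\gamma,\varepsilon\in(0,1)$, a feasible $x$ with $f_0(x)\ge(1-\varepsilon)v\UQ$ can be found in deterministic polynomial time.
\end{cor}
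\begin{proof}
We keep the above notation. By (\ref{simple}), the algorithm of Theorem \ref{main} suffices if $E\le0$ or $\widehat\sigma_{n,p}\le(1-\gamma^2)\varepsilon$. Otherwise, $n=O(\ln p)$ and $\|b_0\|^2<\kappa v^*$, and every feasible $x$ satisfies $\|x+b_0\|^2\le(1+\kappa)v^*$. The longest feasible step from $0$ along a unit vector $u$ is
\[
\tau(u)=\min_i\sqrt{c_i}\,\exp\left(-\operatorname{arsinh}(b_i^Tu/\sqrt{c_i})\right).
\]
So $\ln\tau$ is $\sqrt\kappa$-Lipschitz and $\tau=O(\sqrt{v^*})$. Hence $u\mapsto f_0(\tau(u)u)$ is $O(v^*)$-Lipschitz. Its maximum is $v\UQ\ge v^*(1-\gamma)/(1+\gamma)$, since $f_0$ is convex. It is therefore enough to try the directions of the nonzero points of $(\delta/\sqrt n)\mathbb Z^n\cap B(0,2)$, for a small constant $\delta=\delta(\gamma,\varepsilon)$. There are $2^{O(n)}=p^{O(1)}$ such points.
\end{proof}

\section{Tightness of the Approximation Bound}

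\subsection{Worst-Case Instances for (SOCP)}
Let $\rho^*(n,p,\gamma)$ be the infimum of $v\UQ/v\SO$ over all instances with $n$ variables and $p$ constraints satisfying (\ref{gam}). It equals $1$ when $\sigma_{n,p}=0$. When $\sigma_{n,p}>0$, there are unit vectors $q_1,\ldots,q_p$ with
\begin{equation}\label{cover}
\max_iq_i^Ty\ge\sigma_{n,p}\|y\|\quad\text{for all }y\in\R^n.
\end{equation}
To obtain them, normalize the nonzero vectors of a maximizer of (\ref{sig}) and replace the zero vectors by arbitrary unit vectors.

\begin{exam}\label{ex}
Let $\sigma=\sigma_{n,p}>0$ and consider
\[
\max~\|x\|^2\quad{\rm s.~t.}\quad\|x\|^2+2\gamma q_i^Tx\le1-\gamma^2,~i=1,\ldots,p.
\]
The constraints describe the balls $B(-\gamma q_i,1)$, and (\ref{gam}) holds with equality. The point $(0,1-\gamma^2)$ shows that $v\SO\ge1-\gamma^2$. By (\ref{cover}), every feasible $x$ satisfies $\|x\|^2+2\gamma\sigma\|x\|\le1-\gamma^2$, and hence
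\[
\|x\|^2\le(\sqrt D-\gamma\sigma)^2=\rho_0(\gamma,\sigma)(1-\gamma^2).
\]
As $\beta=0$, the constant $\rho_0(\gamma,\sigma_{n,p})$ in (\ref{m2}) is best possible for all $n$, $p$ and $\gamma$.
\end{exam}

The other two branches of (\ref{rho}) require $b_0\ne0$.

\begin{thm}\label{tight}
Let $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] For all $n$ and $p$, we have $\rho(\gamma,\sigma_{n,p})\le\rho^*(n,p,\gamma)\le\rho_0(\gamma,\sigma_{n,p})$. The three numbers coincide if $\gamma^2\le1/(2+2\sigma_{n,p})$ or $n=1$. In particular, $\min_{n,p}\rho^*(n,p,\gamma)=(1-\gamma)/(1+\gamma)$.
\item[(b)] If $\sigma=\sigma_{n,p}>0$, then for every integer $K\ge1$,
\[
1-\rho^*(n+1,Kp,\gamma)\ge\left(1-\frac{\pi^2}{4K^2\sigma^2}\right)\left(1-\rho(\gamma,\sigma)\right).
\]
\item[(c)] If $\sigma\in(0,1)$ and $p_n^{1/n}\to(1-\sigma^2)^{-1/2}$, then $\sigma_{n,p_n}\to\sigma$ and $\rho^*(n,p_n,\gamma)\to\rho(\gamma,\sigma)$.
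\end{itemize}
\end{thm}
\begin{proof}
Part (a) follows from Theorem \ref{main}, Example \ref{ex} and $\rho(\gamma,1)=\rho_0(\gamma,1)=(1-\gamma)/(1+\gamma)$.

For (b), we may assume that $\theta=1-\pi^2/(4K^2\sigma^2)$ is positive. Let $\mu=\hat\mu$ and define
\[
E=\frac{\kappa\sigma^2}{\mu^2},\qquad\beta=\gamma^2\left(1-(1-2\mu)E\right),\qquad\bar v=E+\frac\beta\kappa,\qquad w=\bar v-2\mu E .
\]
Since $\mu_0\le\mu\le\bar\mu$, we have $\sigma^2\le(1-2\mu)E\le1$, and so $0\le\beta\le\gamma^2(1-\sigma^2)$. Moreover, $w+\beta=1$. Thus (\ref{mu}) and (\ref{Rw}) hold as equalities with $R=1$. This gives $2\mu E/w=\phi(\hat\mu)$, that is, $w=\rho(\gamma,\sigma)\bar v$.

Let $\xi$ be the last coordinate vector of $\R^{n+1}$. We take $Q=I$ and
\[
b_0=-\sqrt\beta\,\xi,\quad G=\frac{\sqrt\beta}{\gamma^2(1-\mu)},\quad L=\sqrt{G^2+\frac{\sigma^2}{\mu^2}},\quad x^*=G\xi+\frac{b_0}\kappa,\quad t^*=\bar v-2b_0^Tx^* .
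\]
Then
\begin{equation}\label{ids}
x^*+b_0=\mu G\xi,\qquad L^2=\|x^*\|^2+t^*/\kappa,\qquad\mu^2L^2\le\beta/\gamma^2+\sigma^2\le1,
\end{equation}
where the third relation uses $\mu/(1-\mu)\le\gamma$. It follows that $f_0(x^*)=\mu^2G^2-\beta\le w<\bar v$. Hence $t^*>\|x^*\|^2$ and $L>\|x^*\|$.

With $q_i$ from (\ref{cover}) and $\vartheta_j=(j-\frac12)\pi/K$ for $j=1,\ldots,K$, we define $Kp$ constraints by
\[
u_{ij}=(q_i\sin\vartheta_j,~\cos\vartheta_j),\qquad b_{ij}=\kappa(x^*+Lu_{ij}),\qquad c_{ij}=\|b_{ij}\|^2/\kappa>0 .
\]
They satisfy (\ref{gam}). By (\ref{ids}), $c_{ij}=t^*+2b_{ij}^Tx^*$, and so $v\SO\ge\bar v$.

Let $x$ be feasible for $\UQ$. Write $x-x^*=(y,\eta)\in\R^n\times\R$, and put
\[
S=\sqrt{\sigma^2\|y\|^2+\eta^2},\qquad F=G\eta+LS .
\]
By (\ref{ids}),
\[
F\ge(L-G)S\ge\frac{L^2-G^2}{2L^2}LS\ge\frac{\sigma^2}2LS .
\]
The constraints read $\bar v-f_0(x)\ge2\kappa(G\xi+Lu_{ij})^T(x-x^*)$. Every angle in $[0,\pi]$ is within $\pi/(2K)$ of some $\vartheta_j$. Together with (\ref{cover}), this gives
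\[
\bar v-f_0(x)\ge2\kappa\left(G\eta+LS\cos\frac\pi{2K}\right)\ge2\kappa\left(F-\frac{\pi^2}{8K^2}LS\right)\ge2\kappa\theta F .
\]
If $F\ge\sigma^2/\mu$, we conclude that $\bar v-f_0(x)\ge2\theta\mu E=\theta(\bar v-w)$. Otherwise, we square $LS\le\sigma^2/\mu-G\eta$ and use $L^2-G^2=\sigma^2/\mu^2$ to obtain
\[
\|y\|^2+\frac{(\eta+\mu G)^2}{\mu^2L^2}\le1 .
\]
By (\ref{ids}), this implies $\|x+b_0\|^2=\|y\|^2+(\eta+\mu G)^2\le1$, that is, $f_0(x)\le w$. In both cases $f_0(x)\le\bar v-\theta(\bar v-w)$, which proves (b).

For (c), we use Wyner's theorem \cite{Wy}: for fixed $\vartheta\in(0,\pi/2)$, the least number of caps of angular radius $\vartheta$ covering the unit sphere of $\R^n$ is $(\sin\vartheta)^{-n(1+o(1))}$. It shows that both $\sigma_{n,p_n}$ and $\sigma_{n-1,\lfloor p_n/n\rfloor}$ tend to $\sigma$. The function $\rho$ is continuous by Lemma \ref{scal}, and $\rho^*$ is nonincreasing in $p$ because constraints may be repeated. The lower limit now follows from (a). The upper limit follows from (b), applied in dimension $n-1$ with $\lfloor p_n/n\rfloor$ vectors and $K=n$.
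\end{proof}

\subsection{Hardness of Reducing the Error}
For fixed $\gamma$ and $p\ge2n$, the algorithm of Theorem \ref{main} has relative error $O(\sqrt{\ln(p/n)/n})$ by (\ref{simple}). We show that a different algorithm cannot improve this order. Reductions from binary problems gave the NP-hardness of exact optimization in \cite{XYW,WX16}. To get the right error, we replace the cube by a polytope that is close to it and contains a ball of radius of order $\sqrt{\ln(p/n)}$.

\begin{thm}\label{hard}
There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Fix $\gamma\in(0,1)$ and a polynomially bounded, polynomial-time computable integer function $p=p(n)\ge C_0n$. For instances of $\UQ$ with $n$ variables and $p$ constraints satisfying (\ref{gam}), it is NP-hard to find a feasible $x$ with
\[
f_0(x)\ge\left(1-\varepsilon_0\gamma\sqrt{\frac{\ln(p/n)}n}\right)v\UQ .
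\]
\end{thm}
\begin{proof}
It is NP-hard to approximate the size of a maximum cut of a cubic graph within some constant factor larger than $1$ \cite{BK}. Take such a graph with a large number $n$ of vertices, and let $Q$ be the identity plus its Laplacian. Then $I\preceq Q\preceq7I$. With $\|x\|_Q=\sqrt{x^TQx}$, we have
\[
W:=\max_{x\in[-1,1]^n}\|x\|_Q^2=n+4\,{\rm maxcut}\in[n,7n].
\]
Since ${\rm maxcut}\ge3n/4$, there is an absolute constant $\delta\in(0,1)$ such that approximating $\sqrt W$ within the factor $1+\delta$ is NP-hard. Fix an integer $N\ge2$ with $(N+3)/(N-1)\le1+\delta$, and put
\[
C_0=2^{2N+4},\qquad k=\left\lfloor\frac{\log_2(p/n)}{2N+4}\right\rfloor\ge1 .
\]
As $k=O(\ln n)$, we can split the coordinates into blocks $J$ with $k\le|J|<2k$. Define
\[
A_m=\{\xi\in\R^m:\|\xi\|_1\le Nm,~\|\xi\|\le N^2\sqrt m\},\qquad
|x|_*=\max_J\max_{q\in A_{|J|}\cap\mathbb Z^{|J|}}\frac{q^Tx_J}{N|J|}.
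\]
For $m<2k$, the set $A_m$ has at most $2^m\binom{Nm+m}m\le2^{(N+2)m}\le p/n$ integer points. So the norm $|\cdot|_*$ is a maximum of at most $p$ linear forms, which can be listed in polynomial time. Each has Euclidean norm at most $N/\sqrt k$.

We claim that $M=\max\{\|x\|_Q:|x|_*\le1\}$ satisfies
\begin{equation}\label{MW}
\sqrt W\le M\le(1+\delta)\sqrt W .
\end{equation}
The first inequality holds because $|x|_*\le\|x\|_\infty$. For the second, let $|x|_*\le1$, $m=|J|$ and $H=\max_{\xi\in A_m}\xi^Tx_J$. Rounding the entries of $\xi\in A_m$ toward zero gives $q\in A_m\cap\mathbb Z^m$ with $\xi-q\in A_m/N$. Hence $H\le Nm+H/N$. This means that $(1-1/N)x_J$ lies in the polar of $A_m/(Nm)$, which is the convex hull of $[-1,1]^m\cup B(0,\sqrt m/N)$. Collecting the blocks, we get $(1-1/N)x=x'+x''$ with $\|x'\|_\infty\le1$ and $\|x''\|\le\sqrt n/N$. Therefore
\[
(1-1/N)\|x\|_Q\le\sqrt W+\sqrt{7n}/N\le(1+3/N)\sqrt W,
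\]
and (\ref{MW}) follows.

Choose a rational $\alpha\in[\gamma\sqrt k/(2N),\gamma\sqrt k/N]$ and consider
\[
\max~x^TQx\quad{\rm s.~t.}\quad x^TQx+2\alpha|x|_*\le1 .
\]
After repeating constraints if necessary, this is an instance of $\UQ$ with $p$ constraints. It has $c_i=1$ and $\|Q^{-1/2}b_i\|\le\gamma$, so (\ref{gam}) holds. By homogeneity, its optimal value is $s^2$, where $s>0$ is determined by
\[
\chi(s):=\frac{1-s^2}{2s}=\frac\alpha M .
\]
Since $\sqrt n\le M\le6\sqrt n$, we have $\gamma\sqrt{k/n}/(12N)\le\alpha/M\le\sqrt{k/n}$. In particular, $s\to1$ as $n\to\infty$.

Let $\varepsilon=\varepsilon_0\gamma\sqrt{\ln(p/n)/n}$. As $k\ge\log_2(p/n)/(4N+8)$, a small absolute constant $\varepsilon_0$ ensures $3\varepsilon\le\delta\alpha/M$. Suppose we are given a feasible solution of value $s_1^2\ge(1-\varepsilon)s^2$, with $s_1>0$. For large $n$, we have $1/2\le s-\varepsilon\le s_1\le s$. Since $-3\le\chi'<0$ on $[1/2,1]$,
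\[
\alpha/M\le\chi(s_1)\le\alpha/M+3\varepsilon\le(1+\delta)\alpha/M .
\]
By (\ref{MW}), the number $\alpha/\chi(s_1)$ approximates $\sqrt W$ within the factor $1+\delta$.
\end{proof}

\section{The Exact Ratio for the Chebyshev Center of an Intersection of Balls}
Beck's relaxation \cite{Be07} of (CC) is the convex quadratic program
\begin{eqnarray*}
{\rm (DCC)}~~&\min_\lambda&\sum_{i=1}^p\lambda_i(r_i^2-\|a_i\|^2)+\Big\|\sum_{i=1}^p\lambda_ia_i\Big\|^2\\
&{\rm s.~t.}&\sum_{i=1}^p\lambda_i=1,\quad\lambda\ge0 .
\end{eqnarray*}
An optimal solution $\lambda^*$ gives the approximate center $\bar z=\sum_i\lambda_i^*a_i$. The bound (\ref{m2}) determines the worst case of this relaxation for all values of the parameters.

\begin{thm}\label{cc}
Suppose $\min_x\max_i\|x-a_i\|/r_i\le\gamma$, where $\gamma\in(0,1)$. Then
\[
v({\rm DCC})\ge\max_{x\in\Omega}\|x-\bar z\|^2\ge v({\rm CC})\ge\rho_0(\gamma,\sigma_{n,p})\cdot v({\rm DCC}).
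\]
For all $n$, $p$ and $\gamma$, the last inequality is an equality for some instance.
\end{thm}
\begin{proof}
Let $V=v({\rm DCC})$. For $x\in\Omega$,
\[
0\ge\sum_i\lambda_i^*\left(\|x-a_i\|^2-r_i^2\right)=\|x-\bar z\|^2-V .
\]
This gives the first inequality and $V\ge0$. The second holds by definition.

By optimality, each partial derivative of the objective of (DCC) at $\lambda^*$ is at least the $\lambda^*$-weighted average of these derivatives. That is, $r_i^2-\|a_i\|^2+2a_i^T\bar z\ge V+\|\bar z\|^2$, or
\begin{equation}\label{kkt}
\|\bar z-a_i\|^2+V\le r_i^2,\quad i=1,\ldots,p.
\end{equation}
Both (\ref{kkt}) and $v({\rm CC})$ are invariant under translations, so we may assume $\|a_i\|\le\gamma r_i$ for all $i$. Given $z\in\R^n$, consider $\UQ$ with $Q=I$, $b_0=-z$, $b_i=-a_i$ and $c_i=r_i^2-\|a_i\|^2$. It satisfies (\ref{gam}). By (\ref{kkt}), the point $(\bar z,\|\bar z\|^2+V)$ is feasible for $\SO$. Hence (\ref{m2}) yields
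\[
\max_{x\in\Omega}\|x-z\|^2\ge\rho_0(\gamma,\sigma_{n,p})\left(\|\bar z-z\|^2+V\right)\ge\rho_0(\gamma,\sigma_{n,p})V .
\]
Minimizing over $z$ proves the third inequality.

If $\sigma_{n,p}=0$, then $\rho_0=1$ and equality always holds. Otherwise, take the balls of Example \ref{ex}. They satisfy $r_i^2-\|a_i\|^2=1-\gamma^2$, so $V\ge1-\gamma^2$. The choice $z=0$ gives $v({\rm CC})\le\rho_0(\gamma,\sigma_{n,p})(1-\gamma^2)$, and equality follows.
\end{proof}

Substituting $\sigma_{n,n+1}=1/n$ settles the first case beyond Beck's condition $p\le n$.

\begin{cor}
For $n+1$ balls in $\R^n$ satisfying the assumption of Theorem \ref{cc}, the least possible value of $v({\rm CC})/v({\rm DCC})$ is
\[
\frac{\sqrt{n^2(1-\gamma^2)+\gamma^2}-\gamma}{\sqrt{n^2(1-\gamma^2)+\gamma^2}+\gamma}.
\]
\end{cor}

\section{Conclusion}
We have bounded the gap of the SOCP relaxation of convex-constrained uniform quadratic optimization in terms of $\gamma$ and the covering constant $\sigma_{n,p}$. The bound contains the exactness of the relaxation for $p\le n$, and it replaces the ratio $(1-\gamma)^2/(\sqrt2+\gamma)^2$ by one that lies between $(1-\gamma)/(1+\gamma)$ and $1$. For fixed $\gamma$ and $p$ as in Theorem \ref{hard}, the relative error of our algorithm has the best order possible in polynomial time, unless P$=$NP. For Beck's relaxation of the Chebyshev center problem, the worst case is determined for all $n$, $p$ and $\gamma$.

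Two questions remain open. For finite $p>n\ge2$ and $\gamma^2>1/(2+2\sigma_{n,p})$, Theorem \ref{tight} bounds $\rho^*(n,p,\gamma)$ from both sides but does not give its exact value. Also, the algorithm and the hardness result differ by a factor depending on $\gamma$, and we do not know the best constant achievable in polynomial time.

\begin{thebibliography}{99}
\bibitem{Be07} Beck, A.: On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls. J. Global Optim. 39, 113--126 (2007)
\bibitem{Be09} Beck, A.: Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming. J. Optim. Theory Appl. 142, 1--29 (2009)
\bibitem{BK} Berman, P., Karpinski, M.: On some tighter inapproximability results. In: ICALP 1999, Lecture Notes in Comput. Sci. 1644, 200--209 (1999)
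\bibitem{Co} Costandin, M.: On maximizing the distance to a given point over an intersection of balls II. arXiv:2307.13015 (2023)
\bibitem{GST} Gibson, P., Saldanha, N., Tomei, C.: Higher dimensional versions of theorems of Euler and Fuss. arXiv:2210.17350 (2022)
\bibitem{HLTW} Haines, S., Loeppky, J., Tseng, P., Wang, X.: Convex relaxations of the weighted maxmin dispersion problem. SIAM J. Optim. 23, 2264--2294 (2013)
\bibitem{HWX} Hsia, Y., Wang, S., Xu, Z.: Improved semidefinite approximation bounds for nonconvex nonhomogeneous quadratic optimization with ellipsoid constraints. Oper. Res. Lett. 43, 378--383 (2015)
\bibitem{LRR} Levy, A., Ramadas, H., Rothvoss, T.: Deterministic discrepancy minimization via the multiplicative weight update method. In: IPCO 2017; arXiv:1611.08752
\bibitem{Ts} Tseng, P.: Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation. SIAM J. Optim. 14, 268--283 (2003)
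\bibitem{WX15} Wang, S., Xia, Y.: Uniform quadratic optimization and extensions. arXiv:1508.01000 (2015)
\bibitem{WX16} Wang, S., Xia, Y.: On the ball-constrained weighted maximin dispersion problem. SIAM J. Optim. 26 (2016); arXiv:1604.02212
\bibitem{Wy} Wyner, A.D.: Random packings and coverings of the unit $n$-sphere. Bell System Tech. J. 46, 2111--2118 (1967)
\bibitem{XYW} Xia, Y., Yang, M., Wang, S.: Chebyshev center of the intersection of balls: complexity, relaxation and approximation. Math. Program. 187 (2021); arXiv:1901.07645
\end{thebibliography}
\end{document}
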